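# Symplectic recursions, analytic interpolation, and two-sided tail bounds for quadratic functionals in Gaussian quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, the even central moments and the exponents of the deviation probabilities of a quadratic polynomial of finitely many canonical quantum variables in a Gaussian state. The weight may be indefinite, the state mixed and displaced, and the commutation matrix singular. The upper and lower bounds hold at every deviation level and involve only the norms of a linear recursion driven by the symplectic flow of the polynomial. They reduce to the two-sided Hanson–Wright estimate for commuting variables, and remain sharp in cases where bounds based on quadratic-exponential functionals (QEFs) are not. The moment bounds extend to a class of unbounded weights in infinitely many variables. We apply them to the Wick square of a vacuum field with spectral density $\omega^p$, $p$ odd, averaged over $[-1,1]$ with a window $g(t)\exp(-(1-t^2)^{-\nu})$, where $g$ is smooth, positive, and analytic near $\pm1$. For $\sigma\geqslant1$, the tail is bounded by a stretched exponential of order $1/(p\sigma)$ if and only if $g$ is of Gevrey class $\sigma$, whatever the switching exponent $\nu>0$.

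## 1 Introduction

The cost accumulated by a linear quantum system, the number of photons in a beam and the time-averaged energy density of a free field are all quadratic functions of variables satisfying canonical commutation relations (CCRs). In a Gaussian state, one would like to read off from the weight and the first two moments how likely such a function is to take large values. Quantum risk-sensitive control [5, 2] addresses large costs through exponential criteria, including the quadratic-exponential functional (QEF), which is the moment-generating function of the cost. Vladimirov, Petersen and James [1] computed the QEF for finitely many variables by parameter randomization and complex symplectic factorization; number operators are treated in [6]. Continuous-time formulas and growth rates are now available [3, 4], and Markov's inequality converts the QEF into upper bounds on large deviations [2].

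For commuting Gaussian variables, little is lost in this way. The Hanson–Wright inequality [7] describes the tail by two matrix norms and is matched by a lower bound [8]. Without commutativity, the QEF bound can miss the true exponent by an arbitrarily large factor, even for one mode (see Section 4). For quantum fields, the moments can grow too fast for the QEF to exist. Stretched exponential tails of time-averaged vacuum fluctuations have been inferred from moment calculations [10, 11] and numerical diagonalization [12], while exact distributions are known for special windows in conformal field theory [13].

Our main result, Theorem 2, gives matching upper and lower bounds on the absolute deviations of every real quadratic polynomial in every Gaussian state of finitely many variables. The constants depend on neither the dimension, the state, the weight nor the deviation level. The bounds are expressed through norms, so they avoid the cancellations involved in inverting a characteristic function. They also cover finite-horizon costs of linear quantum stochastic systems.

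The method treats the polynomial as a Hamiltonian. It moves the state along a curve of Gaussian states, and its tails are light precisely when the mean and covariance along this curve have small high-order differences. At first order, this is the known formula for the quantum Fisher information of pure Gaussian states [14]. The resulting moment formula resembles that of Latała [9] for sums of independent variables, although no independent summands are available here.

As an application, we study averages of squared vacuum fields over finite time windows. Fewster and Ford [11] considered windows with nonnegative Fourier transforms, found heavier tails than for Lorentzian averaging, and associated the exponent with the rate of switching on and off. We show that this association does not extend to general windows. For standard bump functions multiplied by a positive smooth factor which is analytic near the endpoints, the exponent is governed by the regularity of that factor inside the window.

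Section 2 associates a curve of Gaussian states with the polynomial. Section 3 compares its differences with those of the characteristic function. Section 4 deduces the tail and moment bounds, and Section 5 passes to infinitely many variables. Section 6 deals with quantum fields, and Section 7 concludes. Appendices A and B contain the interpolation lemmas and the estimates for time windows.

## 2 Quadratic functionals and the Gaussian states they generate

Let $X$ be a vector of $d$ self-adjoint quantum variables satisfying the Weyl CCRs, with $[X,X^{\mathrm T}]=2i\Theta$. Suppose it is in a Gaussian state with mean $\overline X$ and quantum covariance matrix $P+i\Theta\succcurlyeq0$. We consider

$$
\mathcal Q:=X^{\mathrm T}\Pi X+b^{\mathrm T}X, \tag{1}
$$

where $\Pi$ is any real symmetric matrix and $b\in\mathbb R^d$.

It is convenient to realise $X$ in terms of vacuum noise. Let $W$ be the vector of $2d$ quadratures of $d$ modes in the vacuum state $\psi$, so that

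$$
[W,W^{\mathrm T}]=2iJ,\qquad J:=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \mathbf E\,\mathrm e^{iu^{\mathrm T}W}=\mathrm e^{-|u|^2/2}.
$$

The matrix $F:=\begin{bmatrix}\mathrm{Re}\sqrt{P+i\Theta}&-\mathrm{Im}\sqrt{P+i\Theta}\end{bmatrix}$ satisfies $F(I+iJ)F^{\mathrm T}=P+i\Theta$. By Wick's theorem, $X$ and $\overline X+FW$ have the same mixed moments. Hence, $\mathcal Q-\mathbf E\mathcal Q$ has the same moments as

$$
H:=\tfrac14(W^{\mathrm T}MW-\mathrm{Tr}\,M)+\tfrac12v^{\mathrm T}W, \tag{2}
$$

where $M:=4F^{\mathrm T}\Pi F$ and $v:=2F^{\mathrm T}(2\Pi\overline X+b)$. The usual number operator estimate gives $\|H^n\psi\|\leqslant C^nn!$, so these moments determine the distribution. It therefore suffices to study (2) for arbitrary real $M=M^{\mathrm T}$ and $v$. Probabilities involving $H$ refer to its spectral distribution in $\psi$.

The CCRs imply $i[H,W]=AW+Jv$ with $A:=JM$, which is the correspondence between quadratic forms and Hamiltonian matrices used in [1]. Thus, $\psi_t:=\mathrm e^{-itH}\psi$ is a pure Gaussian state whose real covariance matrix and mean are

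$$
\Gamma(t):=\mathrm e^{tA}\mathrm e^{tA^{\mathrm T}},\qquad \mu(t):=\int_0^t\mathrm e^{sA}Jv\,\mathrm ds. \tag{3}
$$

Since $\mathrm e^{tA}$ is symplectic, $\det\Gamma(t)=1$.

Two standard properties of Gaussian states will be needed [15, 16]. First, the Parseval identity for quasi-characteristic functions gives

$$
|\langle\psi_s,\psi_t\rangle|^2=\frac{\exp\big(-\frac12(\mu(s)-\mu(t))^{\mathrm T}(\Gamma(s)+\Gamma(t))^{-1}(\mu(s)-\mu(t))\big)}{\sqrt{\det\frac12(\Gamma(s)+\Gamma(t))}}. \tag{4}
$$

Second, heterodyne measurement in $\psi_t$ produces a classical Gaussian vector $\xi$ with mean $\mu(t)$ and covariance $\Gamma(t)+I$. Consequently, for any measurable function $\phi$ with $|\phi|\leqslant1$, there is an operator $T$ with $\|T\|\leqslant1$, independent of $t$, such that $\langle\psi_t,T\psi_t\rangle$ is the expectation of $\phi(\xi)$.

Below, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms, and $\|\eta\|_k:=(\mathbf E|\eta|^k)^{1/k}$ for a random variable $\eta$. The symbol $\asymp$ means equality up to universal positive factors.

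## 3 Symplectic differences and characteristic functions

For a step $h>0$, let $S:=\mathrm e^{hA}$. The $j$th forward differences at $k=0$ of the sequences $\Gamma(kh)$ and $\mu(kh)$ are the matrices $G_j$ and vectors $g_j$ given by

$$
G_{j+1}=SG_jS^{\mathrm T}-G_j,\quad G_0=I,\qquad\quad g_{j+1}=(S-I)g_j,\quad g_1=\mu(h). \tag{5}
$$

For an integer $n\geqslant1$, we measure their size by

$$
R_n(h):=\max_{1\leqslant j\leqslant n}\ \frac nj\,\max\Big(\|G_j\|,\ \frac{\|G_j\|_{\rm HS}}{\sqrt n},\ \frac{|g_j|}{\sqrt n}\Big)^{1/j}. \tag{6}
$$

Also, let $Y$ be the difference of two independent classical random variables, each distributed as $H$, and put

$$
m_n(h):=\|\mathrm e^{ihY}-1\|_{2n}.
$$

This quantity is nondecreasing in $n$ and does not exceed $2$.

**Theorem 1.** *There is a universal constant $c_0\in(0,1)$ such that, for every operator (2), every $h>0$ and every $n\geqslant1$,*

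$$
c_0\min(1,R_n(h))\leqslant m_n(h)\leqslant66\min(1,R_n(h)). \tag{7}
$$

*Proof.* We omit $h$ and regard $\Gamma$, $\mu$ and the projections $\varrho_k:=|\psi_{kh}\rangle\langle\psi_{kh}|$ as sequences indexed by $k=0,\dots,n$. As in Appendix A, $\Delta^j$ is the $j$th difference at $0$, and a tilde denotes the interpolation polynomial. The class $\mathcal I(\rho,B)$ consists of the sequences having a holomorphic interpolant bounded by $B$ on the disc $|z|\leqslant\rho$.

Since $\mathrm{Tr}(\varrho_k\varrho_l)=\mathbf E\,\mathrm e^{i(k-l)hY}$, taking $j$ differences in each index yields

$$
m_j^{2j}=\Delta_k^j\Delta_l^j\,\mathrm{Tr}(\varrho_k\varrho_l)=\|\Delta^j\varrho\|_{\rm HS}^2. \tag{8}
$$

Both $m_n$ and $R_n$ vanish exactly when $\varrho_1=\varrho_0$, and we exclude this case. For a complex matrix $B$ with $\|B\|\leqslant\frac12$, define $\ell(B):=\mathrm{Tr}(\ln(I+B)-B)$ by the power series. The inequality $|\mathrm{Tr}B^k|\leqslant\|B\|_{\rm HS}^2\|B\|^{k-2}$ for $k\geqslant2$ implies

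$$
|\ell(B)|\leqslant\|B\|_{\rm HS}^2. \tag{9}
$$

*Upper bound.* If $R_n>1/(12\mathrm e)$, the claim follows from $m_n\leqslant2$. Otherwise, $\rho:=n/(6\mathrm eR_n)\geqslant2n$. The inner maximum in (6) is at most $(jR_n/n)^j\leqslant j!(6\rho)^{-j}$. By (A1), the polynomials $D:=\widetilde\Gamma-I$ and $\widetilde\mu$ therefore satisfy

$$
\|D(z)\|\leqslant\tfrac12,\qquad \|D(z)\|_{\rm HS}\leqslant\tfrac12\sqrt n,\qquad |\widetilde\mu(z)|\leqslant\tfrac12\sqrt n\qquad (|z|\leqslant\rho).
$$

For $|z|,|w|\leqslant\rho$, consider the holomorphic function

$$
\begin{aligned}
\Psi(z,w):={}&\tfrac14\ell(D(z))+\tfrac14\ell(D(w))-\tfrac12\ell\big(\tfrac12(D(z)+D(w))\big)\\
&-\tfrac12(\widetilde\mu(z)-\widetilde\mu(w))^{\mathrm T}(2I+D(z)+D(w))^{-1}(\widetilde\mu(z)-\widetilde\mu(w)).
\end{aligned}
$$

By (9), $|\Psi|\leqslant n/4+n/2<n$. At the nodes, $\det\Gamma=1$ gives $\ell(D(k))=-\mathrm{Tr}D(k)$. The linear traces then cancel, and (4) shows that $\mathrm e^{\Psi(k,l)}=\mathrm{Tr}(\varrho_k\varrho_l)$. Applying (A2) in each variable to (8), we obtain

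$$
m_n^{2n}\leqslant\mathrm e^n(n!)^2(2/\rho)^{2n}.
$$

Hence, $m_n\leqslant12\mathrm e^{3/2}R_n\leqslant66R_n$.

*Lower bound.* With $c(K)$ from Lemma 2, put

$$
c_1:=c(16),\qquad c_2:=c(2)c_1,\qquad c_3:=c_2/8,\qquad c_4:=c(2)c_3,\qquad c_0:=c_4/48.
$$

There is nothing to prove if $m_n>c_4/8$. So suppose $m_n\leqslant c_4/8$, and now let $\rho:=n/(4m_n)$. Then $c_4\rho\geqslant2n$, which meets all the conditions on radii below.

The operator $\Delta^j\varrho$ has rank at most $j+1$. By (8), its trace norm is at most $\sqrt{j+1}\,m_j^j\leqslant(2m_n)^j$. It follows from (A1) that

$$
\big(\mathrm{Tr}(\varrho_kT)\big)_{0\leqslant k\leqslant n}\in\mathcal I(\rho,\mathrm e^n)\qquad\text{whenever }\|T\|\leqslant1. \tag{10}
$$

We recover the three norms in (6) by taking logarithms of such expectations.

*Step 1: the operator norm.* Assume temporarily that

$$
\|\Gamma(kh)\|\leqslant4,\qquad k=0,\dots,n. \tag{11}
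$$

Fix a real unit vector $u$, and let $\gamma:=u^{\mathrm T}\Gamma u$. For real $s$, the choice $T=\mathrm e^{isu^{\mathrm T}W}$ in (10) gives

$$
\varphi_s:=\exp\big(isu^{\mathrm T}\mu-\tfrac12s^2\gamma\big)\in\mathcal I(\rho,\mathrm e^n).
$$

Multiplying the interpolants for $s$ and $-s$ shows that $\mathrm e^{-\tau\gamma}\in\mathcal I(\rho,\mathrm e^{2n})$ for every $\tau\geqslant0$.

For $0\leqslant\lambda\leqslant1$, the values of $\mathrm e^{-\lambda\gamma}$ lie in $[\mathrm e^{-4},1]$. By Lemma 3, the sequence $\mathrm e^{\lambda n\gamma}$ is a linear combination of the sequences $\mathrm e^{-l\lambda\gamma}$, $l\geqslant0$, with coefficients of total modulus at most $\mathrm e^{14n}$. Therefore,

$$
\mathrm e^{\lambda n(\gamma-1)}\in\mathcal I(\rho,\mathrm e^{16n}),\qquad -1\leqslant\lambda\leqslant1,
$$

and Lemma 2 yields

$$
\gamma-1\in\mathcal I(c_1\rho,\tfrac12). \tag{12}
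$$

As $u$ is arbitrary, this improves the constant $4$ in (11) to $3/2$.

We can now justify (11) by induction on $n$. Let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of $\Gamma(h)$. From (4) and $\det\Gamma(h)=1$,

$$
1-\tfrac12m_1^2=|\langle\psi,\psi_h\rangle|^2\leqslant\prod_l\Big(\frac{2\sqrt{\gamma_l}}{1+\gamma_l}\Big)^{1/2}.
$$

Each factor is at most $1$, and $m_1\leqslant1/5$, so $\|\Gamma(h)\|\leqslant2$. This settles $n=1$. For $n\geqslant2$, we have $m_{n-1}\leqslant c_4/8$, so the induction hypothesis and its improvement give $\|\Gamma(kh)\|\leqslant3/2$ for $k<n$. Finally, $\|\Gamma(nh)\|=\|S^n\|^2\leqslant\|\Gamma((n-1)h)\|\,\|\Gamma(h)\|\leqslant3$. Thus (11) and (12) hold.

*Step 2: the mean.* For $|\lambda|\leqslant1$, (12) implies

$$
\mathrm e^{i\lambda\sqrt n\,u^{\mathrm T}\mu}=\varphi_{\lambda\sqrt n}\,\mathrm e^{\lambda^2n\gamma/2}\in\mathcal I(c_1\rho,\mathrm e^{2n}).
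$$

By Lemma 2, $u^{\mathrm T}\mu\in\mathcal I(c_2\rho,\frac12\sqrt n)$. Apply (A2) to this sequence and to (12), and maximise over $u$, to obtain

$$
\max\big(\|G_j\|,\,|g_j|/\sqrt n\big)\leqslant j!\Big(\frac2{c_2\rho}\Big)^j,\qquad1\leqslant j\leqslant n. \tag{13}
$$

In view of (A1), it follows that

$$
\|\widetilde\Gamma(z)-I\|\leqslant1,\qquad|\widetilde\mu(z)|\leqslant\sqrt n\qquad(|z|\leqslant c_3\rho). \tag{14}
$$

*Step 3: the Hilbert–Schmidt norm.* Let $V$ be a real symmetric matrix with $\|V\|\leqslant1/6$ and $\|V\|_{\rm HS}\leqslant\sqrt n/6$. Take the operator $T$ associated with the function $\mathrm e^{i\xi^{\mathrm T}V\xi/2}$ of the heterodyne outcome. With $\Sigma:=\Gamma+I$, Gaussian integration gives

$$
\mathrm{Tr}(\varrho T)=\exp\Big(\tfrac i2\mathrm{Tr}(V\Sigma)-\tfrac12\ell(-iV\Sigma)+\tfrac i2\mu^{\mathrm T}(I-iV\Sigma)^{-1}V\mu\Big).
$$

Substitute $\widetilde\Gamma(z)$ and $\widetilde\mu(z)$ into the last two terms of the exponent. By (9) and (14), they become holomorphic functions on $|z|\leqslant c_3\rho$, bounded by $n/8$ and $n/6$, respectively. Since $|\mathrm e^{i\mathrm{Tr}V}|=1$, (10) now implies

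$$
\exp\big(\tfrac i2\mathrm{Tr}(V(\Gamma-I))\big)\in\mathcal I(c_3\rho,\mathrm e^{2n}).
$$

The same holds for $\lambda V$ with $|\lambda|\leqslant1$. Lemma 2 and (A2) lead to

$$
|\mathrm{Tr}(VG_j)|\leqslant n\,j!\Big(\frac2{c_4\rho}\Big)^j.
$$

If $\|G_j\|_{\rm HS}>\sqrt n\|G_j\|$, the choice $V=\sqrt n\,G_j/(6\|G_j\|_{\rm HS})$ is admissible. Otherwise, (13) already bounds the Hilbert–Schmidt norm. In both cases, the inner maximum in (6) is at most $6\,j!\,(2/(c_4\rho))^j\leqslant(12j/(c_4\rho))^j$. Hence, $R_n\leqslant12n/(c_4\rho)=m_n/c_0$. ∎

## 4 Tail probabilities, moments and the QEF

Theorem 1 leads to an exponent for each deviation level $x>0$, namely,

$$
N(x):=\sup\big\{n\geqslant1:\ R_n(h)\leqslant10^{-3}\ \text{for all}\ 0<h\leqslant1/x\big\},\qquad\sup\emptyset:=0. \tag{15}
$$

For the moments, we use the limit $h\to0$, in which (5) becomes a recursion for the derivatives $\Gamma_j:=\Gamma^{(j)}(0)$ and $\mu_j:=\mu^{(j)}(0)$:

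$$
\Gamma_{j+1}=A\Gamma_j+\Gamma_jA^{\mathrm T},\qquad\Gamma_1=[J,M],\qquad\mu_j=A^{j-1}Jv. \tag{16}
$$

Accordingly, $R_n(h)/h$ converges to

$$
\mathcal R_n:=\max_{1\leqslant j\leqslant n}\ \frac nj\,\max\Big(\|\Gamma_j\|,\ \frac{\|\Gamma_j\|_{\rm HS}}{\sqrt n},\ \frac{|\mu_j|}{\sqrt n}\Big)^{1/j}. \tag{17}
$$

**Theorem 2.** *There is a universal constant $a\in(0,1)$ with the following property. Let $\mathcal Q$ be any functional (1) in a Gaussian state of finitely many variables, and let $\mathfrak m$ be a median of $\mathcal Q$. Then, for all $x>0$,*

$$
\mathbf P(|\mathcal Q-\mathfrak m|>x)\leqslant\mathrm e^{-N(x)},\qquad\quad\mathbf P(|\mathcal Q-\mathfrak m|>ax)\geqslant a^{2N(x)+2}, \tag{18}
$$

*and, for all integers $n\geqslant1$,*

$$
a\mathcal R_n\leqslant\|\mathcal Q-\mathbf E\mathcal Q\|_{2n}\leqslant66\,\mathcal R_n. \tag{19}
$$

*Proof.* Put $a:=c_0/4000$. We use the symmetrization inequalities

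$$
\tfrac12\mathbf P(|\mathcal Q-\mathfrak m|>x)\leqslant\mathbf P(|Y|>x)\leqslant2\,\mathbf P(|\mathcal Q-\mathfrak m|>x/2).
$$

If $|y|>x$, the average of $|\mathrm e^{ihy}-1|^2$ over $0<h\leqslant1/x$ equals $2-2\frac{\sin(y/x)}{y/x}\geqslant\frac14$. By Jensen's inequality, the average of $|\mathrm e^{ihy}-1|^{2n}$ is at least $4^{-n}$. For every $n$ in the set (15), Theorem 1 therefore gives

$$
\mathbf P(|Y|>x)\leqslant4^n\sup_{0<h\leqslant1/x}m_n(h)^{2n}\leqslant0.132^{2n}\leqslant\tfrac12\mathrm e^{-n}.
$$

This proves the first inequality in (18).

For the second one, we may assume $N(x)<\infty$. With $n:=N(x)+1$, there is $h\leqslant1/x$ such that $R_n(h)>10^{-3}$, and hence $m_n(h)\geqslant4a$. Since $|\mathrm e^{ihY}-1|\leqslant\min(2,|Y|/x)$,

$$
(4a)^{2n}\leqslant(2a)^{2n}+4^n\,\mathbf P(|Y|>2ax).
$$

Thus, $\mathbf P(|Y|>2ax)\geqslant3a^{2n}$, which completes the proof of (18).

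Finally, divide (7) by $h$ and let $h\to0$. Dominated convergence gives $c_0\mathcal R_n\leqslant\|Y\|_{2n}\leqslant66\mathcal R_n$. As $\mathbf EH=0$, we have $\|H\|_{2n}\leqslant\|Y\|_{2n}\leqslant2\|H\|_{2n}$, and (19) follows. ∎

The two probabilities in (18) differ only by a universal rescaling of the level, and their bounds by a universal factor in the exponent and a universal prefactor. No regularity of the distribution is assumed.

To compare with the classical case, note that $\mathbf EH^2=\frac1{16}\|\Gamma_1\|_{\rm HS}^2+\frac14|v|^2$, and each step of (16) multiplies the norms by at most $2\|M\|$. Therefore, (19) implies

$$
\|H\|_{2n}\leqslant C\big(\sqrt{n\,\mathbf EH^2}+n\|M\|\big) \tag{20}
$$

with a universal $C$. If $\Theta=0$, then $A^2=0$ and $\|\Gamma_1\|=\|M\|$, so the term $j=1$ in (17) gives the reverse inequality. This is the two-sided Hanson–Wright estimate [7, 8].

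In the noncommutative case, the higher terms matter. Take one mode with $M=\mathrm{diag}(\mathrm e^{2r},\mathrm e^{-2r})$, $v=0$ and $0<r\leqslant1$. Then $\mathcal N:=H+\sinh^2r$ is the photon number in a squeezed vacuum, and

$$
\Gamma(t)=I+\tfrac12\sin(2t)(A+A^{\mathrm T})+\tfrac12(1-\cos2t)(AA^{\mathrm T}-I),
$$

so that $\|\Gamma_j\|\asymp2^jr$. For the sum over $K$ independent such modes, with $r=K^{-1/2}$ and $K\to\infty$, formula (17) gives the Poisson order $n/\ln n$ for $n\geqslant2$, attained at $j\asymp\ln n$. Hence, no bounded range of $j$ suffices.

The single mode also shows what the QEF can miss. Here,

$$
\mathbf E\,\mathrm e^{\theta\mathcal N}=(\cosh^2r-\mathrm e^{2\theta}\sinh^2r)^{-1/2}
$$

for $\mathrm e^\theta<\coth r$, and the QEF is infinite otherwise. For $0<x<2$, it follows that

$$
\inf_{\theta\geqslant0}\mathrm e^{-\theta x}\,\mathbf E\,\mathrm e^{\theta\mathcal N}\geqslant(\tanh r)^x,\qquad\text{whereas}\qquad\mathbf P(\mathcal N>x)=1-\frac1{\cosh r}\leqslant\frac{r^2}2.
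$$

As $r\to0$, the QEF captures at most the fraction $x/2$ of the true exponent. Since $x$ can be arbitrarily small, the lower bound in (18) would fail with the QEF exponent in place of $N(x)$.

Theorem 2 also locates the critical risk sensitivity parameter.

**Corollary 1.** *For finitely many variables, $\theta_*:=\sup\{\theta:\mathbf E\,\mathrm e^{\theta|\mathcal Q|}<\infty\}$ satisfies*

$$
1/\theta_*\asymp\sup_{j\geqslant1}\,\|\Gamma_j\|^{1/j}/j.
$$

*Proof.* The series for $\mathbf E\cosh(\theta H)$ gives $1/\theta_*=\limsup_n\mathrm e\|H\|_{2n}/(2n)$. The Hilbert–Schmidt terms in (17) are redundant for $n\geqslant2d$. Since $|\mu_j|\leqslant C^j$, the contribution of the mean to $\mathcal R_n/n$ tends to zero. Thus, $\mathcal R_n/n$ converges to the stated supremum. ∎

## 5 Extension to infinitely many variables

Let $W$ now be the vacuum field over a separable real Hilbert space with an orthogonal complex structure $J$. Let $\Lambda\succcurlyeq I$ be a self-adjoint operator with pure point spectrum which commutes with $J$. The space $\mathcal D:=\bigcap_k\mathrm{dom}\,\Lambda^k$ is equipped with the norms $|\Lambda^k\cdot|$. We call $(M,v)$ *admissible* if $v\in\mathcal D$, the symmetric operator $M$ maps $\mathcal D$ continuously into itself, and $\Lambda^k[J,M]\Lambda^k$ is Hilbert–Schmidt for all $k$.

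The normally ordered counterpart $H$ of (2) consists of the second quantization of $\frac12(M-JMJ)$, pair creation and annihilation operators with kernel $\frac12[J,M]J$, and the linear term. Each preserves the finite-particle vectors which are smooth with respect to $\Lambda$ in every variable. Hence, all the moments $\mathbf EH^k$ exist, and (16) defines Hilbert–Schmidt operators. By a distribution of $H$ we mean any probability measure with these moments, such as the vacuum spectral measure of a self-adjoint extension.

**Lemma 1.** *The moment bounds (19), with $\mathcal Q=H$, hold for every admissible pair. If $M$ is also bounded, the distribution of $H$ is unique, and (7) and (18) hold as well.*

*Proof.* Choose finite-rank projections $P_l\uparrow I$ commuting with $J$ and $\Lambda$, and replace $(M,v)$ by $(P_lMP_l,P_lv)$. The operators $P_lMP_l$ are equicontinuous on $\mathcal D$ and converge pointwise to $M$. The kernels $P_l[J,M]P_l$ converge in every weighted Hilbert–Schmidt norm. By induction, the corresponding vectors $H^n\psi$ and $\mu_j$ converge in norm, and the operators $\Gamma_j$ converge in the Hilbert–Schmidt norm. Since its constants are universal, (19) passes to the limit.

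If $M$ is bounded, then $\|\Gamma_j\|_{\rm HS}+|\mu_j|\leqslant C^j$ uniformly in $l$. Summing the Taylor series shows that $R_n(h)$ converges. By (20), the moments determine the distribution, so the distributions converge weakly and $m_n(h)$ converges. This gives (7), from which (18) was derived. ∎

The bounded case covers the cost $\int_0^TX(t)^{\mathrm T}\Pi X(t)\,\mathrm dt$ of a linear quantum stochastic system with a Gaussian initial state and vacuum inputs [2]. Indeed, $X(t)=\overline X(t)+F(t)W$, where $W$ comprises the initial and input noises. The operator $M=4\int_0^TF(t)^{\mathrm T}\Pi F(t)\,\mathrm dt$ is of trace class, and one can take $\Lambda=I$.

## 6 Time-averaged squares of quantum fields

Let $p\geqslant1$ be an odd integer, and let $Z$ be the stationary Gaussian quantum field with

$$
\mathbf E(Z(t)Z(s))=\frac1{2\pi}\int_0^\infty\omega^p\mathrm e^{-i\omega(t-s)}\,\mathrm d\omega.
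$$

For a nonzero real window $f\in C^\infty(\mathbb R)$ vanishing outside $(-1,1)$, consider the averaged Wick square

$$
H_f:=\frac12\int f(t):\!Z(t)^2\!:\,\mathrm dt.
$$

Up to scaling, $p=1$ and $p=3$ correspond to the massless scalar field in four-dimensional spacetime and its time derivative at a fixed point. The averaged scalar and electromagnetic energy densities have the moments of finite sums of independent multiples of $H_f$ with $p=3$ [10, Section III]. In this section and Appendix B, the positive constants $c$ and $C$ may depend on $f$, $p$ and $\sigma$.

Take the space $L^2(\mathbb R,\mathbb R)$ and put $\Omega:=(-\partial_t^2)^{1/2}$. Let $J$ be the Hilbert transform with kernel $-1/(\pi(t-s))$, so that $\Omega J=\partial_t$. Then $Z=2^{-1/2}\Omega^{p/2}W$, and $H_f$ corresponds to

$$
M=\Omega^{p/2}f\,\Omega^{p/2},\qquad v=0.
$$

The Fourier kernel of $[J,M]$ is supported in $\omega\omega'<0$, where its modulus is a multiple of $|\omega\omega'|^{p/2}|\widehat f(\omega-\omega')|$. It decreases rapidly, so the pair is admissible with $\Lambda=\lceil1+\Omega\rceil$.

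The recursion (16) has a local form. Put

$$
L:=f\,\partial^p,\qquad\kappa_1(t,s):=\frac{f(t)-f(s)}{t-s},\qquad\kappa_{j+1}:=(L_t+L_s)\kappa_j,
$$

where the subscript of $L$ indicates the variable it acts on. The operator $fJ-Jf$ has kernel $-\kappa_1/\pi$, and $AJ\Omega^{p/2}=(-1)^{(p-1)/2}J\Omega^{p/2}L$. Identifying kernels with integral operators, we obtain by induction

$$
\Gamma_j=\pm\frac1\pi\,J\Omega^{p/2}\kappa_j\,\Omega^{p/2}J^{\mathrm T}. \tag{21}
$$

Recall that a function $g$ is of Gevrey class $\sigma\geqslant1$ on an open set if $|g^{(k)}|\leqslant C^{k+1}k!^\sigma$ on each compact subset. Class $1$ consists of the real analytic functions. Also, expansion of the exponential shows that the following two conditions are equivalent:

$$
\mathbf E\exp\big(\theta|H_f|^{1/(p\sigma)}\big)<\infty\ \text{ for some }\theta>0\quad\Longleftrightarrow\quad\|H_f\|_{2n}=O(n^{p\sigma}). \tag{22}
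$$

In particular, they do not depend on the choice of a distribution of $H_f$.

**Theorem 3.** *Let $p$ and $f$ be as above, and let $\sigma\geqslant1$.*

*(a) The lower bound $\|H_f\|_{2n}\geqslant cn^p$ holds for all $n$.*

*(b) The conditions (22) hold if*

$$
|f^{(k)}(t)|\leqslant C^{k+1}k!^\sigma(1-|t|)^{2p+1-k},\qquad|t|<1,\quad k\geqslant0. \tag{23}
$$

*(c) If the conditions (22) hold, then $f$ is of Gevrey class $\sigma$ on $\{t:f(t)\ne0\}$.*

*Proof.* By Lemma 1, the moments are described by (17). The conditions (22) are therefore equivalent to

$$
\|\Gamma_j\|_{\rm HS}\leqslant C^j(pj)!^\sigma,\qquad j\geqslant1. \tag{24}
$$

Indeed, (24) bounds the $j$th term in (17) by $Cnj^{p\sigma-1}\leqslant Cn^{p\sigma}$, and the converse follows from the term $j=n$. Part (b) is now Lemma 4, and part (c) is Lemma 5(ii). Part (a) follows from Lemma 5(i) and the terms $j=n-1$ and $j=n$ in (17). ∎

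**Corollary 2.** *Let $f(t)=g(t)\exp(-(1-t^2)^{-\nu})$ for $|t|<1$, where $\nu>0$, and $g$ is smooth and positive on $[-1,1]$ and analytic near $\pm1$. For $\sigma\geqslant1$, the conditions (22) hold if and only if $g$ is of Gevrey class $\sigma$ on $(-1,1)$. If $g$ is analytic there, then every distribution of $H_f$ satisfies, for all large $x$,*

$$
\mathrm e^{-Cx^{1/p}}\leqslant\mathbf P(|H_f|>x)\leqslant\mathrm e^{-cx^{1/p}}. \tag{25}
$$

*Proof.* Necessity follows from Theorem 3(c). For sufficiency, choose $\eta>0$ so small that $\mathrm{Re}\,(1-z^2)^{-\nu}\geqslant\frac12(1-t^2)^{-\nu}$ whenever $|z-t|\leqslant\eta(1-|t|)$. Cauchy's estimates on these discs give (23), with $\sigma=1$, for the exponential factor. The Gevrey bounds for $g$ are uniform on $[-1,1]$, so Leibniz's rule gives (23) for $f$.

If $g$ is analytic, then $cn^p\leqslant\|H_f\|_{2n}\leqslant Cn^p$. Markov's inequality gives the upper bound in (25). The Paley–Zygmund inequality gives

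$$
\mathbf P\big(|H_f|\geqslant\tfrac12\|H_f\|_{2n}\big)\geqslant\tfrac12\big(\|H_f\|_{2n}/\|H_f\|_{4n}\big)^{4n}\geqslant\mathrm e^{-Cn},
$$

which yields the lower bound. ∎

In [11], a switching exponent $\nu$ corresponds to a tail $\exp(-\mathrm{const}\cdot x^{\alpha/p})$ with $\alpha=\nu/(1+\nu)$. For $g=1$, (25) instead gives the power $1/p$ for every $\nu$. When $p=3$, this is the power found for Lorentzian averaging in [10].

There is no conflict with the calculations in [11], which concern windows with $\widehat f\geqslant0$. Such a window satisfies $|f^{(2k)}(t)|\leqslant|f^{(2k)}(0)|$, so compact support forces it to be nonanalytic at its centre.

For $p=1$, Corollary 2 states that the QEF is finite in a neighbourhood of $\theta=0$ exactly when $g$ is analytic. By Theorem 3(c), this finiteness fails for every smooth compactly supported window with a flat top.

## 7 Conclusion

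The deviation probabilities and moments of a quadratic functional in a Gaussian quantum state have been reduced, with matching upper and lower bounds, to norms of symplectic recursions. The tail bounds apply to finitely many variables and to bounded admissible weights, including finite-horizon costs of linear quantum stochastic systems. The moment bounds also apply to unbounded admissible weights, where they relate vacuum fluctuations to the interior regularity of the averaging window. The estimates concern absolute deviations and do not separate the upper tail from the lower one. The constants are explicit but have not been optimised, and those in the lower bounds are very small.

## Appendix A. Analytic interpolation of finite sequences

For a sequence $F(0),\dots,F(n)$ in a complex normed space, the differences and the Newton interpolation polynomial are

$$
\Delta^jF:=\sum_{k=0}^j(-1)^{j-k}\binom jkF(k),\qquad\widetilde F(z):=\sum_{j=0}^n\binom zj\Delta^jF.
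$$

Estimating the binomial coefficients gives

$$
\|\widetilde F(z)-F(0)\|\leqslant\sum_{j=1}^n\frac{(2\rho)^j}{j!}\|\Delta^jF\|,\qquad|z|\leqslant\rho,\quad\rho\geqslant n. \tag{A1}
$$

We write $F\in\mathcal I(\rho,B)$ if $F$ agrees at $0,\dots,n$ with a function $\Phi$ which is holomorphic near the disc $|z|\leqslant\rho$ and bounded by $B$ on it. In that case, $\Delta^jF=\int_{[0,1]^j}\Phi^{(j)}(t_1+\dots+t_j)\,\mathrm dt$, and Cauchy's estimate gives

$$
\|\Delta^jF\|\leqslant j!\,B\,(2/\rho)^j,\qquad j\leqslant n,\quad\rho\geqslant2n. \tag{A2}
$$

The next lemma allows a logarithm to be taken at the cost of shrinking the disc by a factor independent of $n$.

**Lemma 2.** *For $K\geqslant1$, let $c(K):=\mathrm e^{-2K}/(160(4K+5))$, and suppose $c(K)\rho\geqslant2n$. Let $\zeta$ be a complex sequence with $\zeta(0)=0$ such that $\mathrm e^{\lambda\zeta}\in\mathcal I(\rho,\mathrm e^{Kn})$ for all $\lambda\in[-1,1]$. Then $\zeta\in\mathcal I(c(K)\rho,n/2)$.*

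*Proof.* Let $E_\lambda$ be the interpolation polynomial of $\mathrm e^{\lambda\zeta}$. Put $\rho_1:=\rho/8$ and $\rho_2:=\mathrm e^{-2K}\rho_1/20$. By (A2) and (A1), $|E_\lambda|\leqslant2\mathrm e^{Kn}$ for $|z|\leqslant\rho_1$.

The polynomial $E_\lambda E_{-\lambda}-1$ vanishes at $0,\dots,n$. Dividing it by $\prod_{k=0}^n(z-k)$ and applying the maximum principle on $|z|\leqslant\rho_1$, we obtain

$$
|E_\lambda(z)E_{-\lambda}(z)-1|\leqslant5\mathrm e^{2Kn}(4\rho_2/\rho_1)^{n+1}<1,\qquad|z|\leqslant\rho_2.
$$

Hence, $E_\lambda$ has no zeros in the smaller disc. Its holomorphic logarithm $\Phi_\lambda$, normalised by $\Phi_\lambda(0)=0$, depends continuously on $\lambda$. At each node, $\Phi_\lambda(k)-\lambda\zeta(k)$ belongs to $2\pi i\mathbb Z$ and vanishes at $\lambda=0$, so it vanishes identically.

Thus, $\Phi_1$ interpolates $\zeta$, and $\mathrm{Re}\,\Phi_1\leqslant(K+1)n$. The Borel–Carathéodory inequality gives

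$$
|\Phi_1(z)|\leqslant\frac{2|z|}{\rho_2-|z|}(K+1)n\leqslant\frac n2,\qquad|z|\leqslant\frac{\rho_2}{4K+5}=c(K)\rho.\qquad∎
$$

**Lemma 3.** *For $a_0,\dots,a_n\in[\mathrm e^{-4},1]$, there is a polynomial $U$ with $U(a_k)=a_k^{-n}$ for all $k$, whose coefficients have total modulus at most $\mathrm e^{14n}$.*

*Proof.* Let $\chi(z):=\prod_{k=0}^n(1-z/a_k)$, and let $\tau$ be the Taylor polynomial of $1/\chi$ of degree $n-1$. Then $U:=(1-\chi\tau)/z^n$ is a polynomial with the required values. The total modulus of the coefficients is at most $(1+\mathrm e^4)^{n+1}$ for $\chi$, and at most $\sum_{j<n}\binom{n+j}j\mathrm e^{4j}\leqslant(4\mathrm e^4)^n$ for $\tau$. The product of these bounds does not exceed $\mathrm e^{14n}$. ∎

## Appendix B. Iterates of the window operator

The link between iterates of an operator and regularity goes back to the elliptic iterates theorem of Kotake and Narasimhan [17]. Here, the coefficient $f$ degenerates and its own regularity is in question, so we argue directly by the method of majorants.

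Put $q:=(p+1)/2\leqslant p$. For a smooth function $u$, a point $t$, a scale $r>0$ and $0\leqslant N\leqslant\infty$, define

$$
[u]_j^N:=\sum_{k=0}^N\frac{|u^{(k)}(t)|\,r^k}{(pj+k)!^\sigma}.
$$

Leibniz's rule with $\binom kl\leqslant\binom{pj+k}l^\sigma$, and a shift of the summation index, give respectively

$$
[uw]_j^N\leqslant[u]_0^N[w]_j^N,\qquad\quad[u]_j^{N+p}=[u]_j^{p-1}+r^p[u^{(p)}]_{j+1}^N. \tag{B1}
$$

**Lemma 4.** *The condition (23) implies (24).*

*Proof.* Let $\delta(t):=\max(1-|t|,0)$. For $|t|<1$, take $r=\eta\delta(t)$ with a small fixed $\eta>0$. By (23), $[f]_0^\infty\leqslant C\delta(t)^{2p+1}$, and hence (B1) gives $[Lu]_{j+1}^\infty\leqslant C\delta(t)^{p+1}[u]_j^\infty$. We iterate this inequality and use one factor $\delta(t)^{p+1}$ to absorb $r^{-l}$, obtaining

$$
|\partial^lL^ju(t)|\leqslant C^j(pj+q)!^\sigma\sum_{k\geqslant0}\frac{|u^{(k)}(t)|(\eta\delta(t))^k}{k!^\sigma},\qquad j\geqslant1,\quad l\leqslant q. \tag{B2}
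$$

The left-hand side vanishes for $|t|\geqslant1$.

Next, suppose $\delta_*:=\max(\delta(t),\delta(s))>0$. We claim that, with the convention $0^0=1$,

$$
\delta(t)^{(k-q)_+}\delta(s)^{(l-q)_+}\,|\partial_t^k\partial_s^l\kappa_1(t,s)|\leqslant\frac{C^{k+l+1}(k!\,l!)^\sigma}{1+|t-s|},\qquad k,l\geqslant0. \tag{B3}
$$

If $|t-s|\leqslant\delta_*/2$, then $\delta$ lies in $[\delta_*/2,3\delta_*/2]$ between $s$ and $t$. The representation $\kappa_1=\int_0^1f'(s+y(t-s))\,\mathrm dy$ and (23) bound the derivative by $C^{k+l+1}(k!\,l!)^\sigma\delta_*^{2p-k-l}$. Since $q\leqslant p$, this gives (B3).

If $|t-s|>\delta_*/2$, differentiate $f(t)/(t-s)$ and $f(s)/(t-s)$ separately. By symmetry, it suffices to consider the first function, with $\delta(t)>0$. After multiplication by the weights in (B3), the Leibniz term containing $f^{(m)}(t)$ is at most

$$
C^{m+1}\binom km\,m!^\sigma\,(k-m+l)!\,\Big(\frac{\delta_*}{|t-s|}\Big)^{k-m+l+1}.
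$$

The last ratio does not exceed $\min(2,3/(1+|t-s|))$. Summation over $m\leqslant k$ proves (B3).

For $j\geqslant1$, expand $\kappa_{j+1}=\sum_m\binom jmL_t^mL_s^{j-m}\kappa_1$, and apply (B2) in each variable where $L$ acts at least once. For small $\eta$, the resulting series converge by (B3). Therefore,

$$
|\partial_t^k\partial_s^l\kappa_{j+1}(t,s)|\leqslant\frac{C^j(pj)!^\sigma}{1+|t-s|},\qquad k,l\leqslant q.
$$

These derivatives vanish unless $|t|\leqslant1$ or $|s|\leqslant1$, so their $L^2(\mathbb R^2)$ norms are at most $C^j(pj)!^\sigma$. Since $|\omega|^{p/2}\leqslant1+|\omega|^q$, (24) follows from (21). ∎

**Lemma 5.** *Let $f$ be any window as in Section 6.*

*(i) For all $j\geqslant0$, we have $\|\Gamma_{j+1}\|+\|\Gamma_{j+2}\|\geqslant c^{j+1}(pj)!$.*

*(ii) If (24) holds, then $f$ is of Gevrey class $\sigma$ on $\{t:f(t)\ne0\}$.*

*Proof.* We test the kernels outside the window. For $\chi$ in the Sobolev space $H_0^1(2,3)$, put

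$$
\phi(t):=\int_2^3\frac{\chi(s)}{(s-t)^{q+1}}\,\mathrm ds\quad(t<2),\qquad u_j:=L^j(f\phi),
$$

where $u_j$ is extended by zero outside $[-1,1]$. For $s>1$, all terms containing $L_s$ vanish, so $\kappa_{j+1}(t,s)=L_t^j(f(t)/(t-s))$. If $\chi\in C_c^\infty(2,3)$, integration by parts gives

$$
\int\kappa_{j+1}(t,s)\chi^{(q)}(s)\,\mathrm ds=\pm q!\,u_j(t).
$$

Since $\|\Omega^{-p/2}\chi^{(q)}\|_{L^2}\leqslant\|\chi\|_{H^1}$, (21) implies

$$
\|\Omega^{p/2}u_j\|_{L^2}\leqslant\pi\|\Gamma_{j+1}\|\,\|\chi\|_{H^1}.
$$

This extends to $H_0^1(2,3)$ by density.

Functions supported in $[-1,1]$ satisfy $\|u\|_{L^2}\leqslant C\|\Omega^{p/2}u\|_{L^2}$. Indeed, $|\widehat u|\leqslant C\|u\|_{L^2}$, so a small fixed interval of frequencies carries at most half of the squared norm. Now let $\mathcal J$ be a nondegenerate compact interval on which $f\ne0$. On this interval,

$$
u_j^{(p)}=u_{j+1}/f. \tag{B4}
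$$

The Sobolev inequality therefore gives

$$
\max_{l<p}\,\sup_{\mathcal J}|u_j^{(l)}|\leqslant C\big(\|\Gamma_{j+1}\|+\|\Gamma_{j+2}\|\big)\|\chi\|_{H^1}, \tag{B5}
$$

where $C$ may depend on $\mathcal J$ but not on $j$ or $\chi$.

(i) Fix $t_0\in\mathcal J$, and let $w:=1/(s-t_0)$, which ranges over an interval $[w_1,w_2]$ as $s\in[2,3]$. Then $u_j(t_0)=\int_2^3U(w)\chi(s)\,\mathrm ds$, where $U$ is a polynomial of degree $k:=pj+q+1$ with leading coefficient $f(t_0)^{j+1}(pj+q)!/q!$. Choose

$$
\chi(s):=\frac{w^2}{k!}\,\partial_w^k\big((w-w_1)(w_2-w)\big)^{k+1}.
$$

This function vanishes at the endpoints, and Cauchy's estimates give $\|\chi\|_{H^1}\leqslant C^k$. Changing the variable to $w$ and integrating by parts $k$ times, we obtain

$$
|u_j(t_0)|=|f(t_0)|^{j+1}\frac{(pj+q)!}{q!}\int_{w_1}^{w_2}\big((w-w_1)(w_2-w)\big)^{k+1}\mathrm dw\geqslant c^{j+1}(pj)!.
$$

Comparison with (B5) proves (i).

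(ii) Fix a nonzero $\chi\geqslant0$, so that $\phi$ is positive and analytic on $(-\infty,2)$. By (24) and (B5), there are constants $B$ and $B_1$ such that, for all $t\in\mathcal J$, $r\leqslant1$ and $j\geqslant0$,

$$
[u_j]_j^{p-1}\leqslant BB_1^j,\qquad[u_0-u_0(t)]_0^{p-1}\leqslant Br.
$$

Let $\beta:=\min_{\mathcal J}|u_0|>0$. Choose $K$ such that $2[\phi]_0^\infty\leqslant\beta K$ for all $t\in\mathcal J$ and $r\leqslant\frac12$. Then fix $r\leqslant\frac12$ so small that

$$
r^pKB_1\leqslant\tfrac12,\qquad Br+2r^pKBB_1\leqslant\beta/2.
$$

We show by induction on $N=0,p,2p,\dots$ that

$$
[1/f]_0^N\leqslant K,\qquad[u_j]_j^N\leqslant2BB_1^j\quad\text{for all }j\geqslant0. \tag{B6}
$$

For $N=0$, this follows from the preceding bounds and $1/f=\phi/u_0$. If (B6) holds for $N$, then (B1) and (B4) give

$$
[u_j]_j^{N+p}\leqslant BB_1^j+2r^pKBB_1^{j+1}\leqslant2BB_1^j,
$$

and likewise

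$$
[u_0-u_0(t)]_0^{N+p}\leqslant Br+2r^pKBB_1\leqslant\beta/2.
$$

Expanding $1/u_0$ in a geometric series about $1/u_0(t)$ and using (B1), we find $[1/u_0]_0^{N+p}\leqslant2/\beta$. Hence, $[1/f]_0^{N+p}\leqslant K$, which completes the induction.

The case $j=0$ of (B6) gives $|u_0^{(k)}(t)|\leqslant2Br^{-k}k!^\sigma$ uniformly on $\mathcal J$. Since $f=u_0/\phi$, this proves (ii). ∎
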